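\documentclass[9pt,technote,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gmin}{\Gamma_{\min}}
\newtheorem{problem}{{\bf Problem}}
\newtheorem{definition}{{\bf Definition}}
\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{proposition}{{\bf Proposition}}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Symplectic Limit for Energy-Based Explicit Reference Governors on Lightly Damped Robots Subject to Tight Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far the Explicit Reference Governor of a lightly damped PD-controlled robot can be improved by redesigning the function that converts the energy into the speed of the reference. The reference follows a fixed path, the energy must stay below a sufficiently small threshold, and performance is the worst transit time over all initial states up to a given energy. There is a critical initial energy, defined by a symplectic embedding problem. Above it, every such law satisfies $(1+\text{gain})\times\text{time}\geq c\log(1/\zeta)$ as the damping $\zeta$ vanishes. Below it, if a controllability condition holds on a dense subset of the path, a single law has a transit time bounded uniformly in $\zeta$. If the condition holds on the whole path, the original governor attains the logarithmic bound and a closed-form feedforward term removes it. For two joints, the critical energy is an explicit function of the threshold and the natural frequencies. For a retracting polar arm, it is the reciprocal of the Fibonacci staircase of McDuff and Schlenk.
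\end{abstract}

\section{Introduction}
Every constrained control scheme trades performance against the information and computation that it uses. To choose between schemes, one should know which losses are a matter of tuning and which are imposed by the structure of the scheme.

Reference governors enforce constraints by filtering the reference of a loop that is already stable; see \cite{Survey} for a survey. Some predict the trajectory. Others only keep a Lyapunov function $V$ below a threshold \cite{GK}. The Explicit Reference Governor (E-RG) of Garone and Nicotra \cite{GN} does the latter without optimization. It moves the reference at a speed equal to a gain $\kappa$ times the gap between the threshold and $V$, plus a feedforward term. For robots under PD control, $V$ is the mechanical energy.

On the basis of simulations, \cite[Remark 3]{GN} argues that a large $\kappa$ usually makes the feedforward term unnecessary, and the term is absent from the later Lyapunov-based formulation in \cite{NG}. Without it, the governor sees the plant through the single number $V$. Subsequent works have optimized the Lyapunov function \cite{GNN}, returned to trajectory predictions \cite{Merckaert}, and introduced barrier functions \cite{Nakano}. To the best of our knowledge, the limits of the whole class of laws that feed back only $V$ have not been determined.

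This paper determines them for lightly damped robots with a small energy threshold. The starting point is that, without damping, any such law with positive speed makes the state a \emph{Hamiltonian} flow with respect to the distance travelled by the reference. This holds although different initial states are moved at different speeds. The obstructions of symplectic topology therefore apply to the closed loop, and they define a critical initial energy $E^\star$. The results are as follows.
\begin{itemize}
\item Above $E^\star$, no law of the class keeps both its gain and its transit time bounded as the damping vanishes (Theorem \ref{th:lower}).
\item Below $E^\star$, some law does, provided the direction of motion excites all the modes on a dense subset of the path (Theorem \ref{th:upper}). Thus the symplectic obstructions are the only ones.
\item If all the modes are excited along the whole path, a gain of order $\log(1/\zeta)$ is both necessary and sufficient for a bounded transit time above $E^\star$. With a suitable feedforward term, a fixed gain is enough (Theorem \ref{th:gain}).
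\item For two joints, $E^\star$ is given by a formula (Proposition \ref{pr:formula}). For a $45^\circ$ move of the arm simulated in \cite{GN}, with a constant threshold, it is $73\%$ of that threshold.
\end{itemize}

The closest earlier work lies outside the governor literature. Hsiao and Scheeres \cite{HS} used Gromov's non-squeezing theorem \cite{Gromov} to constrain the propagation of uncertainty in Hamiltonian systems. Approximate controllability in the group of Hamiltonian diffeomorphisms is studied in \cite{KPS,BP}. Here, in contrast, the reference cannot move backwards and the energy bound must hold throughout the motion. Our construction borrows two ideas from quantum control: displacements and energy-dependent phases generate all the transformations of an oscillator \cite{LB,Krastanov}, and recurrence can replace time reversal \cite{Genoni}. The results on four-dimensional ellipsoids that we use to evaluate $E^\star$ are due to Hutchings, McDuff and Schlenk \cite{Hutchings,McDuff09,McDuff11,MS}. Theorems \ref{th:lower}--\ref{th:gain} do not depend on them.

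\section{System Description and Problem Statement}
As in \cite[Section VI]{GN}, consider a robot with $n$ joints under PD control with gravity compensation,
\begin{equation}\label{robot}
M(q)\ddot q+C(q,\dot q)\dot q=-K_P(q-g)-\zeta K_D\dot q .
\end{equation}
The mass matrix $M(q)>0$ is smooth, $C(q,\dot q)\dot q$ is the associated Coriolis and centrifugal term, $K_P,K_D>0$ are symmetric, and $\zeta\in[0,1]$ scales the damping.

The applied reference moves along a smooth path $g(s)$, $s\in[0,L]$, with unit tangent $\rho(s)=g'(s)$. In \cite{GN} the path is a segment, and in \cite{NG} it is an integral curve of a navigation field. The endpoint $g(L)$ can be any checkpoint that precedes the final slowing down of the reference. With $p=M(q)\dot q$, the energy and its derivative are
\begin{align}
V&=\tfrac12p^\top M(q)^{-1}p+\tfrac12(q-g)^\top K_P(q-g),\nonumber\\
\dot V&=-\zeta\dot q^\top K_D\dot q-\rho^\top K_P(q-g)\,\dot s .\label{Vdot}
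\end{align}
The governor must enforce
\begin{equation}\label{constraint}
V\leq\eps^2\Gamma(s),
\end{equation}
where $\Gamma$ has Lipschitz constant $\Lambda$ and minimum $\Gmin>0$, and $\eps\in(0,1]$ measures how tight the constraints are. For instance, bounds of order $\eps$ on the PD torques are enforced by (\ref{constraint}) with a constant $\Gamma$ \cite[Propositions 1--2]{GN}.

\begin{definition}
An \emph{energy-based law} is a feedback $\dot s=\psi(V,s)$, where $\psi\geq0$ is Lipschitz and $\psi(v,s)=0$ for $v\geq\eps^2\Gamma(s)$. Its \emph{gain} $\kappa$ is its Lipschitz constant with respect to $|v-v'|+|s-s'|$.
\end{definition}

By (\ref{Vdot}), every such law preserves (\ref{constraint}). The E-RG without feedforward is
\begin{equation}\label{erg}
\dot s=\kappa\max\{0,\eps^2\Gamma(s)-V\},
\end{equation}
whose gain is $\kappa$ when $\eps^2\Lambda\leq1$.

For $0<E\leq\Gamma(0)$, the \emph{transit time} $T(E,\zeta)\in(0,\infty]$ is the supremum of the time at which $s$ reaches $L$, over all initial conditions with $s=0$ and $V\leq\eps^2E$. Initial energies close to the threshold arise naturally: a high-gain E-RG operates near the threshold, and the desired reference may change at any moment.

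\begin{problem}
Find the values of $E$ for which some energy-based law keeps $T(E,\zeta)$ bounded as $\zeta\to0$. For the other values, find the gain needed to do so.
\end{problem}

It is convenient to use the state $z=(e,y)$, where $e=(q-g(s))/\eps$ and $y=p/\eps$. Then $V=\eps^2H^\eps_s(z)$ with
\[
H^\eps_s(z)=\tfrac12y^\top M(g(s)+\eps e)^{-1}y+\tfrac12e^\top K_Pe,
\]
and (\ref{robot}) becomes
\begin{equation}\label{scaled}
\dot z=J\nabla H_s^\eps(z)-\zeta\begin{bmatrix}0\\K_DM^{-1}y\end{bmatrix}-\frac{\dot s}{\eps}\,b_s,
\end{equation}
\[
J=\begin{bmatrix}0&I\\-I&0\end{bmatrix},\qquad b_s=\begin{bmatrix}\rho(s)\\0\end{bmatrix}.
\]
Write $H_s=H_s^0$, which is a positive definite quadratic form, and define
\[
A_sz=J\nabla H_s(z),\qquad D_E=\{z:H_0(z)\leq E\}.
\]
Fix a closed ball $\mathcal B$ whose interior contains all the sets $\{H_s^\eps\leq\max\Gamma\}$, $\eps\in[0,1]$, $s\in[0,L]$. On $\mathcal B$, the function $H_s^\eps-H_s$ and its first two derivatives in $z$ are $O(\eps)$, uniformly in $s$.

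A point $s$ is called \emph{controllable} if the pair $(A_s,b_s)$ is controllable. This is equivalent to controllability of $(M(g(s))^{-1}K_P,\rho(s))$: the natural frequencies are distinct and $\rho(s)$ has a component along every mode.

\section{A General Lower Bound}
The following observation underlies all the results.

\begin{proposition}\label{pr:ham}
Let $\zeta=0$ and $\dot s=\eps/\tau(H_s^\eps(z),s)$, with $\tau$ smooth and positive. Then
\begin{equation}\label{sflow}
\eps\frac{dz}{ds}=\tau(H^\eps_s(z),s)\,J\nabla H^\eps_s(z)-b_s,
\end{equation}
and this is a Hamiltonian system with $s$ in the role of time.
\end{proposition}
{\it Proof:} Dividing (\ref{scaled}) by $\dot s/\eps$ gives (\ref{sflow}). It has the form $dz/ds=J\nabla F(z,s)$ with
\[
\eps F(z,s)=\int_0^{H_s^\eps(z)}\tau(h,s)\,dh-\rho(s)^\top y .
\]
\hfill$\Box$

It is therefore natural to ask what an arbitrary Hamiltonian flow could achieve.

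\begin{definition}\label{def:star}
The \emph{critical energy} $E^\star$ is the supremum of the values $E$ for which there is a smooth function $F(z,s)$ such that every solution of $dz/ds=J\nabla F(z,s)$ with $z(0)\in D_E$ satisfies $H_s(z(s))\leq\Gamma(s)$ on $[0,L]$.
\end{definition}

The value $E^\star$ lies in $(0,\Gamma(0)]$ and does not depend on $\eps$, $\zeta$ or $K_D$. We will use the following \emph{scaling property}: replacing $F(z,s)$ by $F(\sqrt\lambda z,s)/\lambda$ divides all solutions by $\sqrt\lambda$, and hence all values of $H_s$ by $\lambda$.

\begin{theorem}\label{th:lower}
Let $E^\star<E\leq\Gamma(0)$. For every sufficiently small $\eps$ there are $c,\zeta_0>0$ such that, for all $\zeta\in(0,\zeta_0]$, every energy-based law of gain $\kappa$ satisfies
\begin{equation}\label{lower}
(1+\kappa)\,T(E,\zeta)\geq c\log(1/\zeta).
\end{equation}
In particular, the law may be tuned with knowledge of $\zeta$.
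\end{theorem}
{\it Proof:} Choose $E'<E$ and $\lambda>1$ with $E'/\lambda>E^\star$, and let $\eta=(\lambda-1)\Gmin/2$. Fix $\eps$ so small that $|H^\eps_s-H_s|\leq\min\{\eta,E-E'\}$ on $\mathcal B$. The constants below may depend on $\eps$, but not on the law $\psi$ or on $\zeta$.

Assume that $T=T(E,\zeta)$ is finite. Mollifying $\psi$ and adding $\zeta/2$ gives a smooth $\tilde\psi>0$ with $|\tilde\psi-\psi|\leq\zeta$. For an initial state in $D_{E'}$, let $(z,s)$ be the actual solution, and let $(\tilde z,\tilde s)$ be the solution with the law $\tilde\psi$ and no damping.

Since $\psi\leq\kappa\max\Gamma$, the actual vector field is $C_1(1+\kappa)$-Lipschitz on $\mathcal B\times[0,L]$. The two vector fields differ there by $O(\zeta)$. Gronwall's inequality gives
\[
|z-\tilde z|+|s-\tilde s|\leq\delta:=C_2\,\zeta\,e^{C_1(1+\kappa)T}
\]
up to the first time $t_1\leq T$ at which $s$ or $\tilde s$ reaches $L$, as long as $\tilde z\in\mathcal B$.

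Suppose that $\delta<\delta_0$, where $\delta_0<L$ is a small constant. The state $z$ stays in a fixed compact subset of the interior of $\mathcal B$, so $\tilde z$ cannot leave $\mathcal B$ before $t_1$. Hence $\tilde s(t_1)\geq L-\delta$. For each $u\in[0,L]$ there is thus a time $t\leq t_1$ at which $\tilde s=(1-\delta/L)u$. At that time $|s-u|\leq2\delta$, and (\ref{constraint}) gives $H_s(z)\leq\Gamma(s)+\eta$. Therefore
\[
H_u(\tilde z)\leq\Gamma(u)+\eta+C_3\delta\leq\lambda\Gamma(u)
\]
if $C_3\delta_0\leq\eta$.

By Proposition \ref{pr:ham}, $\tilde z$ as a function of $u$ solves a Hamiltonian system, which is the same for all initial states in $D_{E'}$. The scaling property then gives $E'/\lambda\leq E^\star$, a contradiction. So $\delta\geq\delta_0$, and taking logarithms proves (\ref{lower}). \hfill$\Box$

\begin{remark}
Theorem \ref{th:lower} is a worst-case statement over initial states, and does not concern a start from rest. It also relies on the law being static and on the path being fixed. A governor with memory, or with access to more than $V$, can evade it, as Section \ref{sec:gain} shows for the latter.
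\end{remark}

\section{Attaining the Critical Energy}
Definition \ref{def:star} allows every Hamiltonian, whereas a governor only chooses how long each energy level waits at each point of the path. This section shows that nothing is lost.

A \emph{schedule} is a positive function $\tau(h,\sigma)$ that is smooth in $h$ and piecewise constant in $\sigma$, with finitely many pieces. Near a point $s_*$, the substitution $s=s_*+\eps\sigma$ and the limit $\eps\to0$ turn (\ref{sflow}) into
\begin{equation}\label{frozen}
\frac{dz}{d\sigma}=\tau(H(z),\sigma)Az-b,
\end{equation}
with $H=H_{s_*}$, $A=A_{s_*}$ and $b=b_{s_*}$. The matrix $A$ is diagonalizable, and its eigenvalues are imaginary and nonzero.

\begin{proposition}\label{pr:frozen}
Let $(A,b)$ be controllable and let $\Omega=\{H<h_0\}$. Suppose that a finite concatenation of smooth, possibly time-varying, Hamiltonian flows carries a compact set $K$ into an open set $U$ without leaving $\Omega$. Then the flow of (\ref{frozen}) does the same for some schedule on some interval $[0,S]$.
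\end{proposition}
{\it Proof:}

\emph{a) Words.} A \emph{shift} is a map $z\mapsto z-ab$ with $a>0$. A \emph{twist} is a map $z\mapsto e^{f(H(z))A}z$ with $f$ smooth and bounded. A \emph{word} is a finite composition of shifts and twists. It is \emph{safe} on a compact set if that set and all its successive images lie in $\Omega$.

A shift is the limit, as $\eta\to0$, of the flow of (\ref{frozen}) with $\tau=\eta$ on an interval of length $a$. The limiting trajectories are segments, which lie in the convex set $\Omega$ if their endpoints do. A twist with $f>0$ is the limit of the flow with $\tau=f/\eta$ on an interval of length $\eta$, and the limiting trajectories preserve $H$. A general twist is the limit of the twists defined by $f+t_j>0$, where $t_j\to\infty$ and $e^{t_jA}\to I$.

All these limits are uniform on compact sets. It is therefore enough to find a word that is safe on $K$ and maps $K$ into $U$.

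\emph{b) Translations.} Conjugating a shift by a constant twist gives a translation along $-e^{tA}b$. These vectors generate $\Real^{2n}$ as a convex cone. Otherwise some $\xi\neq0$ would satisfy $\xi^\top e^{tA}b\geq0$ for all $t$. A nonnegative trigonometric sum with zero mean vanishes identically, which contradicts controllability.

Write each coordinate vector and its opposite as a nonnegative combination of vectors $-e^{tA}b$. The translation by any $v$ then becomes a word whose shifts have total length $O(|v|)$. Since twists preserve $H$, this word is safe on a given compact subset of $\Omega$ when $v$ is small.

\emph{c) Vector fields.} Call a continuous vector field $X$ \emph{available} if the following holds. For every compact $K'\subset\Omega$, every $\eta>0$ and all sufficiently small $\delta>0$, there is a word $W$, safe on $K'$, such that
\begin{equation}\label{avail}
|W(z)-z-\delta X(z)|\leq\eta\delta,\qquad z\in K'.
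\end{equation}
Positive multiples and locally uniform limits of available fields are available. So are sums: compose the two words, choosing the second for a compact neighborhood of $K'$. The twists with $f(h)=\mp\delta e^{-h}$ show that $\pm J\nabla e^{-H}$ are available.

Let $X$ be smooth, with $\pm X$ available, and let $v\in\Real^{2n}$. Given $K'$ and $\eta$, fix a small $a>0$. Translate by $av$, apply a word for $X/a$, translate by $-av$, and apply a word for $-X/a$. By b), the result is a word that is safe on $K'$ for small $\delta$. Up to an arbitrarily small multiple of $\delta$, it equals
\[
z+\delta\,\frac{X(z+av)-X(z)}{a}.
\]
For small $a$ the quotient is within $\eta/2$ of the directional derivative $\partial_vX$ on $K'$. Hence $\partial_vX$ is available, and so is $-\partial_vX$.

It follows that $J\nabla G$ is available for every $G$ in the linear span of the partial derivatives of $e^{-H}$. The derivative with multi-index $\alpha$ is $P_\alpha e^{-H}$, where $P_\alpha$ is a polynomial with leading part $(-\nabla H)^\alpha$. The components of $\nabla H$ are linear coordinates, so the span consists of all polynomials times $e^{-H}$. By the Weierstrass theorem in $C^1$, the field $J\nabla G$ is available for every smooth $G$.

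\emph{d) Flows.} The trajectories of a time-varying Hamiltonian are uniform limits of those of piecewise autonomous ones. It is thus enough to approximate the flow of $X=J\nabla G$ over a time $t$, on a compact set whose trajectories stay in $\Omega$. Let $K'\subset\Omega$ be a compact neighborhood of these trajectories, and take $W$ from (\ref{avail}) with $\delta=t/N$. By the error estimate for Euler's method, the first $N$ iterates of $W$ stay within $O(\eta+\delta)$ of the flow, and hence in $K'$. So $W^N$ is safe and as close to the flow as desired. \hfill$\Box$

\medskip
Proposition \ref{pr:frozen} acts on a piece of the path of length $O(\eps)$. Over the rest of the path, the oscillations and the nonlinear terms produce a distortion that need not converge as $\eps\to0$. However, this distortion is itself Hamiltonian, so it can be undone.

\begin{theorem}\label{th:upper}
Let the controllable points be dense in $[0,L]$, and let $E<E^\star$. For every sufficiently small $\eps$ there is an energy-based law, independent of $\zeta$, such that
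\[
\sup_{\zeta\in[0,1]}T(E,\zeta)<\infty .
\]
\end{theorem}
{\it Proof:} Define the norm $|z|_s=\sqrt{H_s(z)}$ and the margin
\[
m_s(z)=\sqrt{\Gamma(s)}-|z|_s .
\]
By Definition \ref{def:star} and the scaling property, there are $\bar E>E$, $\theta>0$ and a Hamiltonian flow $\Phi_s$ with $m_s(\Phi_s(z))\geq6\theta$ for all $z\in D_{\bar E}$ and $s\in[0,L]$.

\emph{a) Transports.} A \emph{transport} is a flow of (\ref{sflow}) with constant $\tau=\bar\tau\geq1$. Let $\bar z_s=A_s^{-1}b_s/\bar\tau$ and $w=z-\bar z_s$. Then
\[
\frac{dw}{ds}=\frac{\bar\tau}{\eps}A_sw+\bar\tau R^\eps_s(z)-\frac{d\bar z_s}{ds},
\]
where $R_s^\eps=J\nabla(H_s^\eps-H_s)/\eps$ is bounded in $C^1(\mathcal B)$, uniformly in $s$ and $\eps$. The first term is tangent to the level sets of $|\cdot|_s$. Hence, while solutions remain in $\mathcal B$,
\begin{equation}\label{rates}
\Big|\frac{d}{ds}|w|_s\Big|\leq C_1\bar\tau,\qquad
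\Big|\frac{d}{ds}|\xi|_s\Big|\leq C_1\bar\tau|\xi|_s
\end{equation}
almost everywhere. Here $\xi$ is the difference of two solutions, and $C_1$ is independent of $\eps$ and $\bar\tau$.

By the first bound, the margin changes between $s'$ and $s$ by at most $C_2(1/\bar\tau+\bar\tau|s-s'|)$. Fix $\bar\tau$ large and then $\Delta$ small, independently of $\eps$, so that $|s-s'|\leq\Delta$ implies
\begin{align}
|m_s(z)-m_{s'}(z)|&<\theta\quad\text{for }z\in\mathcal B,\label{m1}\\
|m_s(z(s))-m_{s'}(z(s'))|&<\theta\quad\text{along transports}.\label{m2}
\end{align}
A forward or backward transport that starts with margin at least $\theta$ then stays in $\mathcal B$ over a distance $\Delta$. By the second bound in (\ref{rates}), all these maps share one Lipschitz constant on such initial states.

\emph{b) A finite list of corrections.} Choose $0=s_0<\dots<s_N=L$ with gaps at most $\Delta$ and with $s_1,\dots,s_{N-1}$ controllable. Choose $E<E_0<\dots<E_{N-1}<\bar E$ and let $Z_k=\Phi_{s_k}(D_{E_k})$.

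Fix $k\in\{1,\dots,N-1\}$ and $E'\in(E_{k-1},E_k)$. The set $Z'=\Phi_{s_{k-1}}(D_{E'})$ is a compact neighborhood of $Z_{k-1}$. Let $\mathcal T$ be the family of transports from any $s'\in[s_{k-1},s_k]$ to $s_k$, for any $\eps\in(0,1]$. By (\ref{m1})--(\ref{m2}), their trajectories from $Z'$ satisfy
\[
m_s(z(s))>4\theta,\qquad m_{s_k}(z(s))>3\theta .
\]

By the Arzel\`a--Ascoli theorem, $\mathcal T$ is totally bounded in the uniform norm on $Z'$. Take a sufficiently fine finite net $\{\Theta_i\}\subset\mathcal T$. Backward transports are uniformly Lipschitz, so for each $\Theta\in\mathcal T$ there is an $i$ such that $\Theta_i^{-1}\circ\Theta$ maps $Z_{k-1}$ into $Z'$. That is,
\begin{equation}\label{net}
\Theta(Z_{k-1})\subset K_i:=\Theta_i(Z').
\end{equation}

Now run $\Theta_i$ backwards, and then run $\Phi$ from $s_{k-1}$ to $s_k$. Both flows are Hamiltonian. Together they carry $K_i$ into the interior of $Z_k$ without leaving the ellipsoid $\Omega=\{m_{s_k}>2\theta\}$. Proposition \ref{pr:frozen}, applied at $s_k$, gives a schedule $\tau_i$ on $[0,S_i]$ that does the same. Define the corresponding \emph{correction} as the flow of (\ref{sflow}) with
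\[
\tau(h,s)=\tau_i\big(h,(s-s_k)/\eps\big),\qquad s\in[s_k,s_k+\eps S_i].
\]
In the variable $\sigma=(s-s_k)/\eps$, it converges to the flow of (\ref{frozen}) as $\eps\to0$.

There are finitely many pairs $(k,i)$, and the data $K_i,\tau_i,S_i$ are fixed before $\eps$ is chosen. Hence, for all small $\eps$, every correction ends before $s_{k+1}$ and carries $K_i$ into $Z_k$ within $\Omega$. By (\ref{m1}), it keeps $m_s>\theta$.

\emph{c) The law.} Fix such an $\eps$. Take it small enough that $\{H_0^\eps\leq E\}\subset Z_0=D_{E_0}$ and that $m_s\geq\theta/2$ implies $H_s^\eps\leq\Gamma(s)-\theta^2/8$.

Transport from $s_0$ to $s_1$ and apply the correction selected by (\ref{net}). Transport from its endpoint to $s_2$, correct again, and continue in this way, ending with a transport to $L$. The selections depend on $\eps$ but not on the state. This gives one schedule on $[0,L]$ along which all solutions starting in $Z_0$ satisfy $m_s>\theta$.

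Interpolating across its jumps on short intervals gives a smooth $\tau>0$ for which $m_s\geq\theta/2$. Define
\[
\psi(v,s)=\frac{\eps}{\tau(v/\eps^2,s)}\;\mathrm{sat}\Big(\frac{8\,(\Gamma(s)-v/\eps^2)}{\theta^2}\Big),
\]
where $\mathrm{sat}$ is the projection onto $[0,1]$. This is an energy-based law, and it is positive whenever $v<\eps^2\Gamma(s)$.

\emph{d) Damping.} For $\zeta=0$, the saturation equals one along the solutions above, so $\dot s$ is bounded below up to and including the arrival. By continuous dependence on parameters, $T(E,\zeta)$ is bounded on some interval $[0,\zeta_1]$ with $\zeta_1>0$.

For $\zeta\in[\zeta_1,1]$, no solution satisfying (\ref{constraint}) has constant $s$ on a time interval of unit length. Such a solution would have $V\equiv\eps^2\Gamma(s)>0$. Then (\ref{Vdot}) would give $\dot q\equiv0$, and (\ref{robot}) would give $q=g$, so that $V=0$. By compactness, $s$ advances by a uniform positive amount in every unit interval before the arrival. This bounds $T(E,\zeta)$ on $[\zeta_1,1]$. \hfill$\Box$

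\begin{remark}
The law of Theorem \ref{th:upper} is a function of two scalars and needs no online optimization. Its role is to show that $E^\star$ is exact. The proof gives no useful estimate of its gain or of its transit time, both of which depend on $E$ and $\eps$.
\end{remark}

\section{High Gain and Feedforward}\label{sec:gain}
This section shows that the logarithm in (\ref{lower}) cannot be improved, and that it is due to the missing feedforward term. Let
\begin{equation}\label{nu}
\nu=\max\{0,\ \rho^\top K_P(q-g)-\eps^2\Lambda\}.
\end{equation}

\begin{theorem}\label{th:gain}
Let every $s\in[0,L]$ be controllable. For every sufficiently small $\eps$ there are $c,C_0,\zeta_0>0$ such that, for all $\kappa\geq1$ and $\zeta\in(0,\zeta_0]$:
\begin{itemize}
\item[a)] the E-RG (\ref{erg}) satisfies $T(\Gamma(0),\zeta)\leq C_0(1+\zeta^{-1}e^{-c\kappa})$;
\item[b)] if $\nu$ is added to the right-hand side of (\ref{erg}), then (\ref{constraint}) is still enforced and $T(\Gamma(0),\zeta)\leq C_0$.
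\end{itemize}
\end{theorem}
{\it Proof:} Let $\mu=\eps^2\Gamma(s)-V$ and $\ell=\rho^\top K_Pe$. By (\ref{Vdot}), almost everywhere,
\begin{equation}\label{mudot}
\dot\mu\geq\zeta\dot q^\top K_D\dot q+(\eps\ell-\eps^2\Lambda)\dot s .
\end{equation}
In case b), this gives $\dot\mu\geq\nu^2\geq0$ whenever $\mu<0$. Thus (\ref{constraint}) is enforced in both cases.

Consider first the linear motion $e^{tA_s}z$, with $s$ fixed and $z\neq0$. If $Q$ is the Hessian of $H_s$, then
\[
\ell(t)=b_s^\top Qe^{tA_s}z=(e^{-tA_s}b_s)^\top Qz .
\]
This trigonometric sum has zero mean and, by controllability, is not identically zero. It is therefore positive on some interval of positive times. Moreover, $y(t)$ is analytic and not identically zero.

By compactness, there are $a,T_0>0$ with the following property. For every $s$ and every $z\in\mathcal B$ with $H_s(z)\geq\Gmin/4$, there is an interval of length $2a$ in $[0,T_0]$ on which $\ell\geq2a$ and $|y|\geq2a$. By Gronwall's inequality, there is a $\delta>0$ such that the solution of (\ref{scaled}) from the same point satisfies
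\begin{equation}\label{good}
\ell\geq a,\qquad|y|\geq a
\end{equation}
on that interval, provided that $\eps,\zeta\leq\delta$ and $s$ advances by at most $\eps\delta$ during $[0,T_0]$. Let $\zeta_0=\min\{1,\delta\}$. Fix $\eps\leq\delta$ such that $\eps\Lambda\leq a/2$ and $|H_s^\eps-H_s|\leq\Gmin/4$ on $\mathcal B$.

Take a time window of length $1+T_0$, before the arrival, in which $s$ advances by less than $\delta_1=\min\{\eps\delta,\eps^2\Gmin/2\}$. Since $\dot s\geq\mu$, there is an instant in its first unit of time at which $\mu<\eps^2\Gmin/2$. At that instant $H_s\geq\Gmin/4$. The window therefore contains an interval $\mathcal I$ of length $2a$ on which (\ref{good}) holds.
\begin{itemize}
\item[a)] On $\mathcal I$, (\ref{mudot}) gives $\dot\mu\geq c_1\zeta+\frac12\eps a\kappa\mu$, where $c_1>0$ is independent of $\kappa$ and $\zeta$. So $\mu\geq c_1a\zeta$ at the midpoint of $\mathcal I$, and $\mu\geq c_1a\zeta e^{c\kappa}$ on its last quarter, with $c=\eps a^2/4$. Every window thus advances $s$ by at least $\min\{\delta_1,\frac12c_1a^2\zeta e^{c\kappa}\}$.
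\item[b)] On $\mathcal I$, $\nu\geq\eps a/2$. Every window thus advances $s$ by at least $\min\{\delta_1,\eps a^2\}$.
\end{itemize}
Counting the windows needed to cover $[0,L]$ proves both bounds. \hfill$\Box$

\begin{remark}
Suppose that every point is controllable and $\eps$ is small, and fix a sufficiently long deadline for the transit. By Theorems \ref{th:lower}--\ref{th:gain}, the gain that an energy-based law needs in order to meet it as $\zeta\to0$ is
\[
O(1)\ \text{ if }E<E^\star,\qquad\Theta(\log(1/\zeta))\ \text{ if }E>E^\star .
\]
This quantifies the large gain invoked in \cite[Remark 3]{GN}. Above $E^\star$, no nonlinear redesign of (\ref{erg}) lowers the required gain by more than a constant factor.
\end{remark}

\begin{remark}
For constant $\Gamma$, the feedforward term proposed for robots in \cite{GN} is zero whenever $\rho^\top K_P(q-g)>0$. This is exactly where (\ref{nu}) is active: the robot is ahead of the reference, and advancing the reference removes energy.
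\end{remark}

\section{Computing the Critical Energy}
Let $\omega_1(s)\leq\dots\leq\omega_n(s)$ be the natural frequencies, i.e., the square roots of the eigenvalues of $M(g(s))^{-1}K_P$. In symplectic modal coordinates $z_j\in\Real^2$, one has $H_s=\frac12\sum_j\omega_j|z_j|^2$. The set $\{H_s\leq h\}$ is therefore the ellipsoid
\[
\mathcal E(a_1,\dots,a_n)=\Big\{\sum_j\frac{\pi|z_j|^2}{a_j}\leq1\Big\},\qquad a_j=\frac{2\pi h}{\omega_j(s)} .
\]
For $n=2$, let $0=\mathcal N_0(a_1,a_2)<\mathcal N_1(a_1,a_2)\leq\dots$ be the numbers $i_1a_1+i_2a_2$, with integers $i_1,i_2\geq0$, listed in nondecreasing order with repetitions. We use three known facts.
\begin{itemize}
\item[F1)] A symplectic embedding of $\mathcal E(a)$ into $\mathcal E(a')$ requires $\prod a_j\leq\prod a_j'$ (Liouville) and $\min a_j\leq\min a_j'$ (Gromov \cite{Gromov}).
\item[F2)] For $n=2$, the interior of $\mathcal E(a)$ embeds symplectically into the interior of $\mathcal E(a')$ if and only if $\mathcal N_k(a)\leq\mathcal N_k(a')$ for all $k$ (\cite{Hutchings,McDuff11}; see also \cite[Theorem 1.2]{CG}).
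\item[F3)] For $n=2$, any two symplectic embeddings of $\mathcal E(a)$ into the interior of $\mathcal E(a')$ are joined by a smooth path of such embeddings (\cite[Corollary 1.6]{McDuff09}; see also \cite[Proposition 1.5]{CG}).
\end{itemize}

\begin{proposition}\label{pr:formula}
For every $n$ and every $s\in[0,L]$,
\begin{equation}\label{general}
E^\star\leq\Gamma(s)\min\left\{\frac{\omega_n(0)}{\omega_n(s)},\left(\frac{\det M(g(s))}{\det M(g(0))}\right)^{\frac1{2n}}\right\}.
\end{equation}
For $n=2$,
\begin{equation}\label{formula}
E^\star=\inf_{s\in[0,L],\ k\geq1}\Gamma(s)\,\frac{\mathcal N_k\big(1/\omega_1(s),1/\omega_2(s)\big)}{\mathcal N_k\big(1/\omega_1(0),1/\omega_2(0)\big)} .
\end{equation}
\end{proposition}
{\it Proof:} A flow as in Definition \ref{def:star} embeds $D_E$ symplectically into $\{H_s\leq\Gamma(s)\}$ for every $s$. Since $\prod\omega_j^2=\det K_P/\det M$, fact F1 gives (\ref{general}). Fact F2 gives the inequality $\leq$ in (\ref{formula}).

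Conversely, let $E$ be smaller than the right-hand side of (\ref{formula}), and let $\Omega_s=\{H_s<\Gamma(s)\}$. By F2, applied at a slightly larger energy, the closed set $D_E$ embeds into each $\Omega_s$. The image is compact, so the same embedding serves for all nearby $s$. Hence there are $0=t_0<\dots<t_N=L$ and embeddings $\varphi_1,\dots,\varphi_N$ such that $\varphi_1$ is the inclusion and $\varphi_i(D_E)\subset\Omega_s$ for $s\in[t_{i-1},t_i]$.

By F3, $\varphi_i$ and $\varphi_{i+1}$ are joined by a path of embeddings into $\Omega_{t_i}$. The union of their images is compact, so it lies in $\Omega_s$ for $s$ near $t_i$. Traversing this path in a short interval around $t_i$ gives a smooth family of embeddings of $D_E$ into $\Omega_s$ that starts from the inclusion.

The velocity field of this family is symplectic on the image of the interior of $D_E$. That image is simply connected, so the field is Hamiltonian. For any $E'<E$, cutting off its Hamiltonian outside the image of $D_{E'}$ gives a function $F$ as in Definition \ref{def:star}. Thus $E\leq E^\star$. \hfill$\Box$

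\section{Examples}
\subsection{Example: Retracting Polar Arm}
Consider a revolute joint $q_1$ that carries a prismatic joint $q_2$, with
\[
M(q)=\mathrm{diag}(1+q_2^2,\ 1),\qquad K_P=I,\qquad\Gamma\equiv1 .
\]
The reference follows a segment along which both joints move, and $q_2$ decreases from $\sqrt{\alpha^2-1}$ to $0$, where $\alpha>1$. All points except $s=L$ are controllable, so Theorems \ref{th:lower} and \ref{th:upper} apply.

The pair $(1/\omega_1,1/\omega_2)$ decreases from $(\alpha,1)$ to $(1,1)$, so the infimum over $s$ in (\ref{formula}) is attained at $s=L$. By F2, $1/E^\star$ is the infimum of the values $a$ for which $\mathcal E(\alpha,1)$ embeds into the ball $\mathcal E(a,a)$. This function of $\alpha$ is computed in \cite[Theorem 1.1.2]{MS}. Let
\[
(\beta_0,\beta_1,\beta_2,\dots)=\left(1,\ 2,\ \tfrac52,\ \tfrac{13}5,\ \tfrac{34}{13},\dots\right)
\]
be the ratios of consecutive terms of $1,1,2,5,13,34,\dots$, the Fibonacci numbers of odd index. Then
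\[
E^\star=\begin{cases}
\beta_j/\alpha,&\beta_j^2\leq\alpha\leq\beta_j\beta_{j+1},\\
1/\beta_{j+1},&\beta_j\beta_{j+1}\leq\alpha\leq\beta_{j+1}^2,\\
3/(\alpha+1),&\frac{7+3\sqrt5}{2}\leq\alpha\leq7,\\
1/\sqrt\alpha,&\alpha\geq289/36 .
\end{cases}
\]
The finitely many pieces between $7$ and $289/36$ are listed in \cite{MS}.

The critical energy thus has infinitely many steps as a function of the initial extension. For instance, it equals $1/2$ for all $\alpha\in[2,4]$. A flow that conserves the action of each mode, as in the classical adiabatic picture, would only allow $E=1/\alpha$. For large $\alpha$, energy feedback improves on this by the factor $\sqrt\alpha$, and falls short of the full safe set by the same factor.

\subsection{Example: Two-Link Planar Arm}
The arm of \cite[Section VII-B]{GN} has $K_P=\mathrm{diag}(65,45)$ and
\[
M(q)=\begin{bmatrix}\frac{47}{60}+0.36\cos q_2&0.09+0.18\cos q_2\\0.09+0.18\cos q_2&0.09\end{bmatrix}.
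\]
Let $\Gamma$ be constant, and let $g$ move along the segment from $(3\pi/4,-\pi/2)$ to $(\pi/2,-\pi/4)$. The entries of $K_P\rho$ have opposite signs, whereas those of $M\rho$ are both nonpositive. Hence $\rho$ is never an eigenvector of $M^{-1}K_P$, and every point is controllable.

Along the path, the trace of $K_P^{-1}M$ increases and $\det M=0.0624-0.0324\cos^2q_2$ decreases. So $\omega_1$ decreases and $\omega_2$ increases. Every ratio in (\ref{formula}) is then at least $\omega_2(0)/\omega_2(L)$, with equality for $k=1$ and $s=L$. This gives
\[
\frac{E^\star}{\Gamma}=\frac{\omega_2(0)}{\omega_2(L)}\approx\frac{24.03}{32.85}\approx0.73 .
\]
Conservation of volume alone would give the bound $0.93$, so the limit here comes from non-squeezing. For small $\eps$, covering initial energies above $E^\star$ in bounded time requires a gain of order $\log(1/\zeta)$ from any energy-based law. With the term (\ref{nu}), a fixed gain covers all safe initial states.

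\section{Conclusions and Future Works}
For a PD-controlled robot with a small energy threshold, a governor that follows a fixed path and feeds back only the energy is subject to symplectic obstructions as the damping vanishes. Under a controllability condition, it is subject to no others. This gives the exact critical initial energy, with a formula for two joints. When the whole path is controllable, exceeding that energy in bounded time costs a gain logarithmic in the inverse damping, and a closed-form feedforward term avoids the cost.

Three questions remain open. The first is whether an analogue of Theorem \ref{th:upper} holds for thresholds that are not small. The second is how the best transit time behaves as $E$ approaches $E^\star$ from below. The third is whether, for a fixed gain and $E>E^\star$, the transit time must grow like a power of $1/\zeta$.

\begin{thebibliography}{99}
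\bibitem{Survey} E. Garone, S. Di Cairano and I. Kolmanovsky, ``Reference and command governors for systems with constraints: A survey on theory and applications,'' \emph{Automatica}, vol. 75, 2017.
\bibitem{GK} E. G. Gilbert and I. Kolmanovsky, ``Nonlinear tracking control in the presence of state and control constraints: A generalized reference governor,'' \emph{Automatica}, vol. 38, 2002.
\bibitem{GN} E. Garone and M. Nicotra, ``Explicit reference governor for continuous time nonlinear systems subject to convex constraints,'' arXiv:1406.1738, 2014.
\bibitem{NG} M. M. Nicotra and E. Garone, ``The explicit reference governor: A general framework for the closed-form control of constrained nonlinear systems,'' \emph{IEEE Control Syst. Mag.}, vol. 38, 2018.
\bibitem{GNN} E. Garone, M. Nicotra and L. Ntogramatzidis, ``Explicit reference governor for linear systems,'' \emph{Int. J. Control}, vol. 91, 2018.
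\bibitem{Merckaert} K. Merckaert \emph{et al.}, ``Real-time motion control of robotic manipulators for safe human--robot coexistence,'' \emph{Robot. Comput.-Integr. Manuf.}, vol. 73, 2022.
\bibitem{Nakano} S. Nakano, E. Garone and G. Notomista, ``Optimization-free constrained control with guaranteed recursive feasibility: A CBF-based reference governor approach,'' arXiv:2604.04001, 2026.
\bibitem{HS} F.-Y. Hsiao and D. J. Scheeres, ``Fundamental constraints on uncertainty evolution in Hamiltonian systems,'' \emph{IEEE Trans. Autom. Control}, vol. 52, 2007.
\bibitem{Gromov} M. Gromov, ``Pseudo holomorphic curves in symplectic manifolds,'' \emph{Invent. Math.}, vol. 82, 1985.
\bibitem{KPS} B. Kazandjian, E. Pozzoli and M. Sigalotti, ``Orbits and attainable Hamiltonian diffeomorphisms of mechanical Liouville equations,'' arXiv:2509.24960, 2025.
\bibitem{BP} K. Beauchard and E. Pozzoli, ``Small-time controllability of affine systems and quadratic Lie brackets,'' arXiv:2611.02293, 2026.
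\bibitem{LB} S. Lloyd and S. L. Braunstein, ``Quantum computation over continuous variables,'' \emph{Phys. Rev. Lett.}, vol. 82, 1999.
\bibitem{Krastanov} S. Krastanov \emph{et al.}, ``Universal control of an oscillator with dispersive coupling to a qubit,'' \emph{Phys. Rev. A}, vol. 92, 2015.
\bibitem{Genoni} M. G. Genoni, A. Serafini, M. S. Kim and D. Burgarth, ``Dynamical recurrence and the quantum control of coupled oscillators,'' \emph{Phys. Rev. Lett.}, vol. 108, 2012.
\bibitem{Hutchings} M. Hutchings, ``Quantitative embedded contact homology,'' \emph{J. Differential Geom.}, vol. 88, 2011.
\bibitem{McDuff09} D. McDuff, ``Symplectic embeddings of 4-dimensional ellipsoids,'' \emph{J. Topol.}, vol. 2, 2009; corrigendum, vol. 8, 2015.
\bibitem{McDuff11} D. McDuff, ``The Hofer conjecture on embedding symplectic ellipsoids,'' \emph{J. Differential Geom.}, vol. 88, 2011.
\bibitem{MS} D. McDuff and F. Schlenk, ``The embedding capacity of 4-dimensional symplectic ellipsoids,'' \emph{Ann. of Math.}, vol. 175, 2012.
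\bibitem{CG} D. Cristofaro-Gardiner, ``Symplectic embeddings from concave toric domains into convex ones,'' \emph{J. Differential Geom.}, vol. 112, 2019. Numbering as in arXiv:1409.4378.
\end{thebibliography}

\end{document}
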